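# A nearly optimal feasible points algorithm for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In some complementarity problems the function $F$ can be evaluated only where $x\ge0$ and $F(x)\ge0$. We study the number of evaluations needed under this restriction. Suppose that $F$ is monotone, that its derivative of order $p\ge0$ is Lipschitz with a known constant, and that a point $x^0\ge0$ with $F(x^0)>0$ is given. We present an algorithm that reaches a complementarity gap $\varepsilon$ with $O(\varepsilon^{-1/(p+1)})$ evaluations of $F$ and its first $p$ derivatives, all at feasible points. No nondegeneracy is required. When smoothness is measured in weighted $\ell_1$ and $\ell_\infty$ norms, the dimension $n$ enters the bound through a factor of at most $\log^2(2n)$. The exponent is optimal for deterministic algorithms that never leave the feasible set. For $p\ge1$ and $n\ge2$ it is optimal even for randomized algorithms that may try infeasible points and learn only that they are infeasible. The bounds count evaluations, not arithmetic operations. Applications to contact, safe pricing and variational inequalities are given.

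**Keywords** Feasible points algorithm · Monotone complementarity problems · Evaluation complexity · Lower bounds

## 1 Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point such that

$$x\ge0,\qquad F(x)\ge0,\qquad \phi(x):=\langle x,F(x)\rangle=0. \tag{1}$$

We write $\Omega=\{x\ge0 \mid F(x)\ge0\}$ for the feasible set and $\Omega^+=\{x\ge0\mid F(x)>0\}$. A point of $\Omega$ with $\phi(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

It can be necessary to remain in $\Omega$ throughout the computation. If $x$ is a vector of contact forces and $F(x)$ the resulting gaps, an infeasible point describes interpenetrating bodies. If $x$ is a vector of posted prices and $F(x)$ the unused capacities of a network, an infeasible evaluation is an actual overload. The set $\Omega$ is not known in advance, and it can be thin and nonconvex even when $F$ is monotone.

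Herskovits and Mazorche (2009), motivated by functions that are undefined at infeasible points, proposed an algorithm whose iterates are strictly feasible. Their convergence proof needs the Jacobian of $(x_iF_i(x))_i$ to be nonsingular on a compact level set, which excludes degenerate solutions. Their experiments suggest that feasibility costs little and that the work hardly depends on $n$. This leads to the question studied here: *how many evaluations does an NCP require when information is available only at feasible points?*

We answer it for monotone problems, up to logarithmic factors in $n$. Let $x^0\in\Omega^+$ be given and $c=\phi(x^0)$. Suppose that the Taylor polynomials of degree $p$ of $F$ have error at most $L\|x-y\|^{p+1}$ in the norms of Section 2, with $L$ known. Put

$$Q=Lc^{p+2}/\varepsilon,\qquad \ell=\log_2(2n).$$

Theorem 1 gives an $\varepsilon$-solution, for $\varepsilon\le c$ and fixed $p$, after

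$$O\big(\ell^{\,1+1/(p+1)}\,Q^{1/(p+1)}+\ell\log(2c/\varepsilon)\big)$$

evaluations, all in $\Omega^+$. Monotonicity is needed only on $\Omega^+$.

Conversely, let $Lc^{p+1}$ exceed a constant depending on $p$, and let $\varepsilon\le c/18$. Theorem 2 shows that a deterministic algorithm that never leaves $\Omega$ needs a multiple of $Q^{1/(p+1)}$ evaluations, even for $n=1$. So $n$ variables are essentially no harder than one. A line search, however, can discard infeasible trial points, and in one variable this permits bisection. Theorem 3 shows that for $p\ge1$ and $n\ge2$ the lower bound survives both this freedom and randomization, provided a failed trial reveals nothing but its failure.

Interior point methods attain a logarithmic dependence on $1/\varepsilon$ under relative smoothness hypotheses such as the scaled Lipschitz condition, see Potra and Ye (1996) and Jansen et al. (1997). Our lower bounds show that, for feasible methods, ordinary smoothness cannot replace these hypotheses. In the strictly feasible methods of Kanzow (2001), feasibility refers to the bounds on $x$. Optimization methods that maintain smooth constraints were studied by Auslender et al. (2010) and Usmanova et al. (2024). The closest work to our setting is that of Turan and Alizadeh (2022), who keep $F(x)\ge0$ in network pricing by means of a shrinking margin and sign-based updates.

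Without the requirement $F(x)\ge0$, the standard bound for monotone variational inequalities is $O(\varepsilon^{-2/(p+2)})$, see Nemirovski (2004), Monteiro and Svaiter (2012), Bullins and Lai (2022) and Jiang and Mokhtari (2022). Our exponent is smaller for every $p\ge1$. In Euclidean geometry acceleration is already known, see Chen et al. (2025) for minimax problems and the preprint arXiv:2612.10213 for monotone equations. We claim no improvement in that unrestricted Euclidean setting.

Section 2 collects definitions and tools. Sections 3 and 4 explain and state the algorithm, and Section 5 analyzes it. The lower bounds are proved in Section 6. Applications and conclusions follow.

## 2 Preliminary concepts

Fix $x^0\in\Omega^+$ with $c=\phi(x^0)>0$, and define the dual pair of norms

$$\|d\|=\sum_iF_i(x^0)|d_i|,\qquad \|g\|_*=\max_i\frac{|g_i|}{F_i(x^0)}.$$

The vector of ones is $E$, and $C$ denotes absolute constants. Arithmetic is exact.

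**Definition 1** Let $L>0$ and $\nu\ge1$. A continuous map $T_y:\mathbb R^n_+\to\mathbb R^n$ is an **$(L,\nu)$-model** of $F$ at $y\in\Omega^+$ if, for every $x\ge0$:

a) $x\in\Omega^+$ implies $\|F(x)-T_y(x)\|_*\le L\|x-y\|^\nu$;

b) $T_y(x)>L\|x-y\|^\nu F(x^0)$ implies $x\in\Omega^+$.

Neither condition involves the values of $F$ at infeasible points. Both hold if the inequality in a) is true on the whole orthant.

The main example is the Taylor polynomial of degree $p$, with $\nu=p+1$. If every partial derivative of order $\nu$ of every $F_i$ is bounded by $M$, and $F(x^0)\ge g_0E$ with $g_0>0$, we can take

$$L=M/(\nu!\,g_0^{\nu+1}). \tag{2}$$

Replacing $x_i$ by $F_i(x^0)x_i/c$ and $F_i$ by $F_i/F_i(x^0)$ preserves monotonicity and feasibility. It divides $\phi$ by $c$ and multiplies $L$ by $c^\nu$. We call the resulting problem **normalized**. It satisfies

$$F(x^0)=E,\qquad c=\|x^0\|=1,\qquad \|\cdot\|=\|\cdot\|_1,\qquad\|\cdot\|_*=\|\cdot\|_\infty .$$

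We use two known results. The first is the Leray–Schauder continuation principle, see Granas and Dugundji (2003). The second is the cube slicing theorem of Ball (1986).

**Proposition 1** *Let $U$ be a bounded, relatively open subset of $\mathbb R^n_+$. Let $\Phi_\lambda:\overline U\to\mathbb R^n_+$, $\lambda\in[-1,1]$, be jointly continuous in $\lambda$ and $x$. If $\Phi_{-1}$ is constant with value in $U$, and every fixed point of every $\Phi_\lambda$ lies in $U$, then $\Phi_1$ has a fixed point.*

**Proposition 2** *If the $\xi_j$ are independent and uniform on $[-\frac12,\frac12]$ and $a\ne0$, the density of $\sum_ja_j\xi_j$ is at most $\sqrt2/\|a\|_2$.*

Now let $\alpha=1/\ell$, so that $0<\alpha\le1$ and $n^\alpha\le2$. Define

$$P(u)=\frac1{1+\alpha}\sum_i|u_i|^{1+\alpha},\qquad \psi(u)=\nabla P(u)=\big(\operatorname{sign}(u_i)|u_i|^\alpha\big)_i,$$

$$D(u,v)=P(u)-P(v)-\langle\psi(v),u-v\rangle\ge0 .$$

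The use of such powers in $\ell_1$ geometry goes back to Nemirovski and Yudin (1983).

**Proposition 3** *The following hold for all $u,v\in\mathbb R^n$.*

i) $\frac12\|u\|_1^{1+\alpha}\le\langle\psi(u),u\rangle=(1+\alpha)P(u)\le\|u\|_1^{1+\alpha}$.

ii) $\langle\psi(u)-\psi(v),u\rangle=\alpha P(u)-\alpha P(v)+D(u,v)$.

iii) *If $\|u\|_1,\|v\|_1\le r$ and $r\ge1$, then*

$$D(u,v)\ge\frac{\alpha}{4r}\|u-v\|_1^2,\qquad \langle\psi(u)-\psi(v),u-v\rangle\ge\frac\alpha{2r}\|u-v\|_1^2 .$$

*Proof* Part i) is the comparison between the $\ell_1$ and $\ell_{1+\alpha}$ norms. Part ii) follows from the identity in i).

For iii), let $d=u-v$. The derivative of $t\mapsto P(v+td)$ is absolutely continuous on $[0,1]$. With $w=v+td$, the second derivative is, for almost every $t$,

$$\alpha\sum_{d_i\ne0}|w_i|^{\alpha-1}d_i^2\ge\frac{\alpha\|d\|_1^2}{\sum_i|w_i|^{1-\alpha}}\ge\frac{\alpha\|d\|_1^2}{n^\alpha r^{1-\alpha}}\ge\frac{\alpha\|d\|_1^2}{2r},$$

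by the Cauchy–Schwarz and Hölder inequalities. Integration gives both bounds. $\square$

## 3 Basic ideas of the method

Consider a normalized problem. If $F(y)\ge\tau E$, a model at $y$ has error smaller than this margin up to a distance $\delta$ of order $(\tau/L)^{1/\nu}$. We want to halve $\tau$ in about $1/\delta$ steps of this length.

Herskovits and Mazorche obtain feasibility by deflecting the Newton direction toward the interior. A deflection alone does not control the length of that direction, since the Jacobian may be nearly singular. We look instead for a new point $x=x^k+\delta u\ge0$ at which, up to the error of the model,

$$F(x)\ge\tau\,[\,16E-3\psi(x-x^0)-\psi(u)\,], \tag{3}$$

with equality in the components where $x_i>0$.

The first term in brackets is the margin. The second attracts $x$ toward $x^0$, like the anchor of Halpern (1967). The third resists the velocity $u$. For small $\alpha$ it is close to dry friction: it controls the $\ell_1$ length of a step while changing each component of (3) by only a bounded amount. The bracket therefore stays positive, whatever the dimension and the Jacobian.

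Testing monotonicity on two successive points gives an energy inequality for $u$, as in the doubly nonlinear evolution equations of Colli and Visintin (1990). To keep model errors from accumulating in this inequality, we evaluate $F$ near the point predicted by the previous velocity. The error is then bounded by a small multiple of the *change* of velocity, and the term $D$ of Proposition 3 absorbs it.

For first-order Euclidean methods this extrapolation is due to Malitsky (2015), and Cai and Zheng (2023) combined it with an anchor. Here the predicted point may be infeasible, so we first project it on a set that the previous model certifies locally.

## 4 A feasible points algorithm for monotone NCP

The algorithm is stated for a normalized problem. We write $T_k$ for the model at $y^k$.

**Parameters:** $L>0$, $\nu\ge1$, $\alpha=1/\log_2(2n)$, and

$$\delta(\tau)=\frac16\min\Big\{1,\Big(\frac{\alpha\tau}{40L}\Big)^{1/\nu}\Big\},\qquad \delta_k=\delta(\tau_k).$$

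**Initial data:** $x^0$, $y^0=x^0$, the model $T_0$, $u^0=0$, $\tau_0=1/16$ and $k=0$.

**Step 1** Reduction of the margin. Set $\theta_k=\alpha\delta_k/1000$ and $\tau_{k+1}=\tau_k/(1+\theta_k)$.

**Step 2** Evaluation. Let $y^{k+1}$ be a point of

$$S_k=\{y\ge0\mid T_k(y)\ge\tau_{k+1}E\}$$

nearest in $\|\cdot\|$ to $x^k+\delta_{k+1}u^k$. Obtain the model $T_{k+1}$ at $y^{k+1}$.

**Step 3** Direction. Find $u$ with $\|u\|\le2$ such that $x=x^k+\delta_{k+1}u$ and

$$z=T_{k+1}(x)-\tau_{k+1}[\,16E-3\psi(x-x^0)-\psi(u)\,] \tag{4}$$

satisfy $x\ge0$, $z\ge0$ and $\langle x,z\rangle=0$.

**Step 4** Updates. Set $(x^{k+1},u^{k+1},z^{k+1})=(x,u,z)$, increase $k$ by one and return to Step 1.

Each iteration uses one evaluation. For Taylor models of degree $0$, Step 2 takes a positive part and Step 3 splits into $n$ monotone scalar problems. For degree $1$, Step 2 is a linear program and Step 3 is a strictly monotone complementarity problem with explicit affine and separable terms. In both cases the solution of Step 3 is unique even without the bound $\|u\|\le2$, which can therefore be omitted. For higher degrees we prove that the subproblems are solvable but make no claim about their cost.

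## 5 Study of global convergence and complexity

**Assumption 1** $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\Omega^+$.

**Assumption 2** An evaluation at $y\in\Omega^+$ returns an $(L,\nu)$-model, with $L$ and $\nu$ known.

The problem is normalized until the statement of Theorem 1. Put $z^0=0$ and $u^{-1}=0$, and define

$$e^k=\frac{F(x^k)-T_k(x^k)}{\alpha\tau_k},\qquad s_k=\|u^k-u^{k-1}\|,\qquad V_k=P(u^k)-\langle e^k,u^k\rangle+\frac{s_k^2}{200}.$$

By (4), or directly when $k=0$,

$$F(x^k)=\tau_kg^k+z^k,\qquad g^k:=16E-3\psi(x^k-x^0)-\psi(u^k)+\alpha e^k. \tag{5}$$

We show by induction that the iterates exist and satisfy

$$\begin{gathered}
x^k,y^k\in\Omega^+,\qquad \|x^k-y^k\|\le4\delta_k,\qquad \|x^k\|\le2,\qquad\|x^k-x^0\|\le2,\\
\|u^k\|\le1,\qquad P(u^k)\le0.16,\qquad V_k\le0.1,\qquad \|e^k\|_*\le s_k/100\le0.02 .
\end{gathered} \tag{6}$$

These relations hold for $k=0$. In Lemmas 1–4 we assume them for a given $k$, and write $\tau=\tau_{k+1}$, $\delta=\delta_{k+1}$, $\theta=\theta_k$.

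The components of $x^k-x^0$ lie in $[-1,2]$. Hence

$$8E\le g^k\le21E. \tag{7}$$

Since $\theta\le1/6000$ and $\delta\le\delta_k\le(1+\theta)\delta$, we also have

$$L(6\delta_k)^\nu<\tau,\qquad L(6\delta)^\nu\le\frac{\alpha\tau}{40},\qquad 21\theta\le\frac{\alpha\delta}{40}. \tag{8}$$

Let

$$B=\{x\ge0\mid\|x-x^k\|\le2\delta\},\qquad W=\{x\in B\mid F(x)\ge2\tau E\}.$$

By (5) and (7), $x^k\in W$. For $x\in B$ we always write $u=(x-x^k)/\delta$ and $s=\|u-u^k\|$. Then $\|u\|\le2$, $s\le3$ and $\|x-x^0\|\le3$. In particular,

$$3\psi(x-x^0)+\psi(u)\le11E\qquad\text{for }x\in B. \tag{9}$$

**Lemma 1** *The point $y^{k+1}$ exists and lies in $B\cap\Omega^+$. For every $x\in W$,*

$$e(x):=\frac{F(x)-T_{k+1}(x)}{\alpha\tau}\quad\text{satisfies}\quad\|e(x)\|_*\le\frac{s}{100}. \tag{10}$$

*Moreover, every point $x$ admitted by Step 3 lies in $W$.*

*Proof* Each point of $B$ is within $6\delta_k$ of $y^k$. Definition 1 and (8) give

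$$W\subset S_k,\qquad B\cap S_k\subset\Omega^+ .$$

Thus the closed set $S_k$ contains $x^k$, and $y^{k+1}$ exists. With $\hat x=x^k+\delta u^k$ we have $\|y^{k+1}-\hat x\|\le\|x^k-\hat x\|\le\delta$. So $y^{k+1}\in B\cap S_k\subset\Omega^+$.

If $x\in W$, then $x\in S_k$, and therefore $\|x-y^{k+1}\|\le2\|x-\hat x\|=2\delta s$. Since $s\le3$ and $\nu\ge1$,

$$\|e(x)\|_*\le\frac{L(6\delta)^\nu}{\alpha\tau}\Big(\frac s3\Big)^\nu\le\frac s{120}.$$

Finally, a point admitted by Step 3 lies in $B$, hence within $4\delta$ of $y^{k+1}$. By (4) and (9), $T_{k+1}(x)\ge5\tau E$. Condition b) gives $x\in\Omega^+$, and then a) gives $F(x)\ge4\tau E$. $\square$

We now embed Step 3 in a family of problems. On $W$, and for $0\le\lambda\le1$, define

$$A(x)=F(x)+\tau[\,3\psi(x-x^0)+\psi(u)\,],$$

$$M_\lambda(x)=A(x)-(1-\lambda)A(x^k)-\lambda\tau[\,16E+\alpha e(x)\,].$$

Then $M_1(x)$ is the vector $z$ of (4). From (5) and $\tau_k=(1+\theta)\tau$,

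$$A(x^k)=\tau[\,16E-\psi(u^k)+\alpha e^k+\theta g^k\,]+z^k. \tag{11}$$

**Lemma 2** *Let $x\in W$ and $\lambda\in[0,1]$ satisfy $M_\lambda(x)\ge0$ and $\langle x,M_\lambda(x)\rangle=0$. Then*

$$\frac1\alpha\langle\psi(u)-\lambda\psi(u^k),u\rangle+\frac\delta2\|u\|^2\le\lambda\langle e(x)-e^k,u\rangle+\frac\delta{40}\|u\|. \tag{12}$$

*Proof* By (11),

$$M_\lambda(x)=A(x)-A(x^k)+\lambda z^k-\lambda\tau[\,\psi(u^k)+\alpha(e(x)-e^k)-\theta g^k\,].$$

Take the scalar product with $u$. Complementarity gives $\langle M_\lambda(x),u\rangle\le0$ and $\langle z^k,u\rangle\ge0$. Assumption 1 and Proposition 3 iii), with $r=3$, give

$$\langle A(x)-A(x^k),u\rangle\ge\tau\Big[\frac{\alpha\delta}2\|u\|^2+\langle\psi(u),u\rangle\Big].$$

By (7) and (8), $\theta|\langle g^k,u\rangle|\le\alpha\delta\|u\|/40$. Division by $\alpha\tau$ yields (12). $\square$

**Lemma 3** *Step 3 has a solution.*

*Proof* Let $U=\{x\ge0\mid\|x-x^k\|<2\delta,\ F(x)>2\tau E\}$. This set is bounded and relatively open, it contains $x^k$, and $\overline U\subset W$. For $\lambda\in[-1,0]$ set

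$$M_\lambda(x)=(1+\lambda)M_0(x)-\lambda(x-x^k).$$

For all $\lambda\in[-1,1]$ let $\Phi_\lambda(x)=\max\{0,x-M_\lambda(x)\}$, componentwise. Then $\Phi_{-1}\equiv x^k$. The fixed points of $\Phi_\lambda$ are the points with $M_\lambda(x)\ge0$ and $\langle x,M_\lambda(x)\rangle=0$. By Proposition 1, it suffices to show that each of them lies in $U$.

Suppose $\lambda\le0$. A fixed point satisfies $\langle M_\lambda(x),x-x^k\rangle\le0$. Since $A$ is strictly monotone on $W$, this forces $x=x^k$.

Suppose $\lambda\ge0$. Apply Proposition 3 ii) with $v=\lambda^{1/\alpha}u^k$, for which $\psi(v)=\lambda\psi(u^k)$ and $P(v)\le P(u^k)$. Then (12), (10) and (6) give

$$P(u)\le0.16+2(0.03+0.02)+\delta/20<1/2 .$$

By Proposition 3 i), $\|u\|=2$ would imply $P(u)\ge1/2$. Hence $\|u\|<2$.

Also, both $A(x^k)$ and $\tau[16E+\alpha e(x)]$ are at least $14\tau E$. So $M_\lambda(x)\ge0$ implies $A(x)\ge14\tau E$, and (9) gives $F(x)\ge3\tau E$. Thus $x\in U$. $\square$

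**Lemma 4** *For every solution of Step 3, relations (6) hold at $k+1$.*

*Proof* Write $x=x^{k+1}$ and $e=e^{k+1}$. By Lemma 1, $x\in W\subset\Omega^+$, $y^{k+1}\in\Omega^+$, $\|x-y^{k+1}\|\le4\delta$ and $\|e\|_*\le s/100$.

Use (12) with $\lambda=1$, and Proposition 3 ii) and iii) with $r=2$:

$$P(u)-P(u^k)+\frac{s^2}8+\frac\delta2\|u\|^2\le\langle e-e^k,u\rangle+\frac\delta{40}\|u\|.$$

Since $|\langle e^k,u-u^k\rangle|\le s_ks/100$,

$$\langle e-e^k,u\rangle\le\langle e,u\rangle-\langle e^k,u^k\rangle+\frac{s_k^2+s^2}{200}.$$

Consequently,

$$V_{k+1}\le V_k+\frac\delta2\|u\|\Big(\frac1{20}-\|u\|\Big).$$

If $\|u\|\ge1/20$, then $V_{k+1}\le V_k\le0.1$. Otherwise $s\le1.05$, and directly $V_{k+1}\le0.05+0.001+0.006<0.1$. In both cases,

$$P(u)\le V_{k+1}+\|e\|_*\|u\|\le0.1+0.03\cdot2=0.16 .$$

Proposition 3 i) gives $\|u\|^{1+\alpha}\le4P(u)<1$. Hence $\|u\|\le1$, $s\le2$ and $\|e\|_*\le0.02$.

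It remains to bound $x$ and $w=x-x^0$. If $\langle E,w\rangle<0$, then $\|x\|<1$ and $\|w\|\le2$. Suppose $\langle E,w\rangle\ge0$. Assumption 1 and (5) give

$$0\le\langle F(x)-E,w\rangle=(16\tau-1)\langle E,w\rangle-3\tau\langle\psi(w),w\rangle+\tau\langle\alpha e-\psi(u),w\rangle-\langle z^{k+1},x^0\rangle .$$

The first and last terms on the right are nonpositive. Hence $\frac32\|w\|^{1+\alpha}\le1.02\|w\|$, which gives $\|w\|\le1$ and $\|x\|\le2$. $\square$

**Theorem 1** *Let $F$ be continuous, $x^0\in\Omega^+$ and $0<\varepsilon\le c=\phi(x^0)$. Under Assumptions 1 and 2, the algorithm is well defined, and all iterates and evaluation points lie in $\Omega^+$. It produces an $\varepsilon$-solution after at most*

$$C\Big[\nu\,\ell^{\,1+1/\nu}\Big(\frac{Lc^{\nu+1}}\varepsilon\Big)^{1/\nu}+\ell\log\frac{2c}\varepsilon\Big] \tag{13}$$

*evaluations. The sequence $\{x^k\}$ is bounded, and each of its accumulation points solves (1).*

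*Proof* Normalize the problem. Lemmas 1–4 establish (6) for every $k$. By (5) and (7),

$$\phi(x^k)=\tau_k\langle g^k,x^k\rangle\le42\tau_k .$$

While $\tau_k>t$, each iteration divides $\tau_k$ by at least $1+\alpha\delta(t)/1000$. So the number of indices with $\tau_k\in(t,2t]$ is at most

$$1+\frac{1000}{\alpha\delta(t)}\le\frac C\alpha\Big[1+\Big(\frac L{\alpha t}\Big)^{1/\nu}\Big].$$

Sum over the values $t=2^j\varepsilon/42<1/16$, $j\ge0$, using $\sum_j2^{-j/\nu}\le2\nu$. Undoing the normalization gives (13). The last assertion follows from $\|x^k\|\le2$, $\tau_k\to0$ and the continuity of $F$. $\square$

If $x^0>0$, the points can also be kept strictly positive. Apply the algorithm to $x'\mapsto F(x'+\beta x^0)$, with $\beta=\varepsilon/(4c)$, initial point $(1-\beta)x^0$ and tolerance $\varepsilon/2$. At the final point $x=x'+\beta x^0$, monotonicity gives $\langle x^0,F(x)\rangle\le c+\phi(x)$. Hence $\phi(x)\le\varepsilon/2+\beta(c+\phi(x))$, and so $\phi(x)\le\varepsilon$.

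## 6 Study of optimality

Fix an integer $p\ge0$, and let $\nu=p+1$ and $Q=Lc^{\nu+1}/\varepsilon$. Let $\mathcal F$ be the class of problems in $n$ variables such that:

- $F$ is infinitely differentiable and monotone on all of $\mathbb R^n$;
- $x^0\in\Omega^+$ and $\phi(x^0)=c$;
- the Taylor polynomials of degree $p$ satisfy $\|F(x)-T_y(x)\|_*\le L\|x-y\|^\nu$ everywhere.

Theorem 1 applies to $\mathcal F$. In the lower bounds, an evaluation at a feasible point may return the derivatives of all orders. The final point of an algorithm counts as an evaluation or trial.

We assume throughout that

$$Lc^\nu\ge b_p,\qquad 0<\varepsilon\le c/18, \tag{14}$$

where $b_p$ is a sufficiently large constant depending only on $p$. The constant $a_p>0$ below also depends only on $p$.

By scaling we take $c=1$. Unused variables can be added with $F_i\equiv1$ and $x_i^0=0$, so it suffices to treat the smallest dimension in each theorem.

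Fix a smooth nondecreasing function $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\tau=9\varepsilon,\qquad N=\Big\lfloor\Big(\frac L{b_p\tau}\Big)^{1/\nu}\Big\rfloor,\qquad h(t)=\tau(1+t)+(1-2\tau)\sigma(2t-1).$$

Then $N\ge\max\{1,\frac12(Q/(9b_p))^{1/\nu}\}$. Also $h(1)=1$, $h'\ge\tau$, $h\le2\tau$ on $[0,\frac12]$, and $\tau\le h(t)\le1+t$ for $t\ge0$.

The functions constructed below have derivatives of order $\nu$ bounded by $C_p(1+\tau N^\nu)$, where $C_p$ depends only on $p$. With $b_p=2C_p$ this is at most $L$, which gives the required Taylor bound.

**Theorem 2** *Let $p\ge0$ and $n\ge1$, and assume (14). Suppose that a deterministic algorithm finds an $\varepsilon$-solution of every problem in $\mathcal F$ and evaluates only at feasible points. Then it needs at least $a_pQ^{1/\nu}$ evaluations on some problem in $\mathcal F$.*

*Proof* Take $n=1$ and $x^0=1$. The function $h$ belongs to the class, and so does

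$$F_a(t)=h(t)-3\tau\sigma(4N(a-t))$$

for each $a\le\frac12$. This function agrees with $h$ to all orders for $t\ge a$, and it is negative for $t\le a-1/(4N)$.

Run the algorithm on $h$. At any stage, let $a$ be the minimum of $\frac12$ and the points already evaluated. The answers received are also those of $F_a$. The next point must therefore exceed $a-1/(4N)$. An $\varepsilon$-solution for $h$ has $t\le1/9$, so at least $N$ evaluations are needed. $\square$

This argument relies on forbidding every infeasible trial. We now let the algorithm try any point. If the point is not in $\Omega$, the only answer is "infeasible".

**Theorem 3** *Let $p\ge1$ and $n\ge2$, and assume (14). Suppose that, on every problem in $\mathcal F$, a randomized algorithm of this kind finds an $\varepsilon$-solution within $q$ trials with probability at least $1/2$. Then $q\ge a_pQ^{1/\nu}$.*

*Proof* We construct a thin feasible corridor that bends at random.

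*The problems.* Take $n=2$ and $x^0=(\frac12,\frac12)$, and write $t=x_1+x_2$, $v=x_1-x_2$. Let $t_j=\frac12-\frac j{4N}$ and $\rho(r)=r\sigma(r)$. With $\xi_1,\dots,\xi_N$ independent and uniform on $[-\frac12,\frac12]$, set

$$\gamma(t)=\tau\sum_{j=1}^N\xi_j\,\rho\big(4N(t_{j-1}-t)\big).$$

Let $\Gamma$ be a bound for $|\gamma'|$ valid for all $\xi$, and let $K=\max\{\Gamma^2/(4\tau),\,20(1+\Gamma)\}$. Define

$$F_1(x)=h(t)+Kv-\gamma(t),\qquad F_2(x)=h(t)-Kv+\gamma(t).$$

Then $F(x^0)=E$. For the differences between any two points,

$$\langle\Delta F,\Delta x\rangle\ge\tau(\Delta t)^2-\Gamma|\Delta t||\Delta v|+K(\Delta v)^2\ge0 .$$

Since $\nu\ge2$, the linear term $Kv$ does not contribute to derivatives of order $\nu$. The derivatives of that order of the $N$ terms of $\gamma$ are nonzero on disjoint intervals. The bound $C_p(1+\tau N^\nu)$ follows, and the problem belongs to $\mathcal F$.

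A point $x\ge0$ is feasible exactly when

$$|Kv-\gamma(t)|\le h(t). \tag{15}$$

At a feasible point with $t\ge\frac14$ we have $|v|\le(1+t+\Gamma)/K\le t/4$. Hence

$$\phi(x)=th(t)+v(Kv-\gamma(t))\ge(t-|v|)h(t)\ge\tfrac3{16}\tau>\varepsilon .$$

So every $\varepsilon$-solution has $t<\frac14$.

*A single trial.* Define the *index* of a point as the number of $j\in\{1,\dots,N\}$ with $t<t_{j-1}$. Every $\varepsilon$-solution has index $N$. The answer at a point of index at most $b$ depends only on $\xi_1,\dots,\xi_b$.

Consider a fixed point $x\ge0$ of index $i>b$. There $h(t)\le2\tau$. For $b<j<i$, the coefficient of $\xi_j$ in $\gamma(t)/\tau$ is at least $i-j$. The squares of these coefficients sum to at least $(i-b-1)^3/3$.

Condition (15) confines $\gamma(t)/\tau$ to an interval of length at most $4$. By Proposition 2, the probability that $x$ is feasible, given $\xi_1,\dots,\xi_b$, is at most $\pi_{i-b}$, where

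$$\pi_1=1,\qquad\pi_m=10(m-1)^{-3/2}\quad(m\ge2),\qquad\sum_{m\ge1}\pi_m\le28 .$$

*Adaptive trials.* Fix the random choices of the algorithm and stop it after $q$ trials. For $b=0,\dots,N-1$, define the *$b$-weight* of a trial of index $i$ as $\pi_{i-b}$ if $i>b$, and zero otherwise.

Call $b$ *lucky* if the run contains a feasible trial of index greater than $b$, and the total $b$-weight up to and including the first such trial is at most $\frac14$.

We claim that each $b$ is lucky with probability at most $\frac14$. Consider an auxiliary run in which all trials of index greater than $b$ are declared infeasible, while the others are answered correctly. Its trials depend only on $\xi_1,\dots,\xi_b$. They coincide with the true trials up to and including the first feasible one of index greater than $b$.

Take the longest initial part of the auxiliary run whose total $b$-weight is at most $\frac14$. If $b$ is lucky, this part contains a feasible point of index greater than $b$. The union bound, conditional on $\xi_1,\dots,\xi_b$, proves the claim. Thus the expected number of lucky values is at most $N/4$.

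On the other hand, the weights of the true run, summed over all trials and all $b$, are at most $28q$. If the run finds an $\varepsilon$-solution, each value of $b$ that is not lucky has total weight above $\frac14$. There are at most $112q$ such values.

For $q\le N/448$, success therefore requires at least $3N/4$ lucky values. By Markov's inequality this has probability at most $1/3$. Averaging over the random choices of the algorithm, some $\xi$ gives success probability at most $1/3$. Hence $q>N/448$. $\square$

The difficulty of these problems comes entirely from the feasibility requirement. One unrestricted evaluation at $(\frac1{40},\frac1{40})$ would reveal $\gamma(\frac1{20})=(F_2-F_1)/2$. The point with $t=\frac1{20}$ and $v=\gamma(\frac1{20})/K$ is then an $\varepsilon$-solution.

Under (14), the second term of (13) is at most a multiple of the first. The upper and lower bounds thus differ by a factor $O(\ell^{\,1+1/\nu})$ for fixed $p$, and by a constant when $n$ is also fixed.

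## 7 Applications

### 7.1 A membrane in contact

Consider a membrane fixed on the boundary of the unit square and resting on a nonlinear foundation. On a regular mesh of size $\eta$, its displacement $w(x)$ under nodal contact forces $x$ satisfies

$$Hw+\eta^2f(w)=x+\eta^2r .$$

Here $H$ is the five-point matrix with entries $4$ and $-1$, and $r$ is the load. The function $f\in C^2$ acts componentwise, is nondecreasing, and satisfies $|f''|\le M$. Let $F(x)$ be the gap between $w(x)$ and a rigid obstacle. The $\ell_1$ and $\ell_\infty$ norms now measure total force and largest displacement.

The Jacobian $G=(H+\eta^2\operatorname{diag}f'(w))^{-1}$ is symmetric positive definite, so $F$ is monotone. By the maximum principle, $0\le G\le H^{-1}$ entrywise. Differentiation and Hölder's inequality give

$$|\partial_j\partial_kF_i|=\Big|\eta^2\sum_lG_{il}\,f''(w_l)\,G_{lj}G_{lk}\Big|\le M\max_i\,\eta^2\sum_l(H^{-1})_{il}^3\le CM .$$

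The last step uses the standard bound $(H^{-1})_{il}\le C\log(C/(\eta+d_{il}))$, where $d_{il}$ is the distance between the nodes, see Bramble and Thomée (1969).

Suppose that the initial gaps are at least $g_0>0$. By (2) and Theorem 1 with $p=1$, an $\varepsilon$-solution, $\varepsilon\le c$, is obtained from

$$O\Big(\ell^{3/2}\sqrt{Mc^3/(g_0^3\varepsilon)}+\ell\log(2c/\varepsilon)\Big)$$

computations of an equilibrium and its Jacobian. None of these equilibria involves penetration or adhesion. For fixed $M$, $c$ and $g_0$, the mesh enters only through $\ell=O(\log(1/\eta))$.

### 7.2 Safe pricing

Suppose that users respond to prices $x\ge0$ on $n$ resources by choosing the allocation $a(x)$ that maximizes $\mathcal U(a)-\langle x,Ra\rangle$ over a closed convex set. The utility $\mathcal U$ is continuous and strongly concave, and $R$ is any matrix.

With capacities $\kappa$, the unused capacity $F(x)=\kappa-Ra(x)$ is monotone and Lipschitz. Any admissible allocation $a'$ with $Ra'\le\kappa$ satisfies

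$$\mathcal U(a')-\mathcal U(a(x))\le\langle x,Ra'-Ra(x)\rangle\le\phi(x).$$

**Corollary 1** *Suppose that a price vector $x^0\in\Omega^+$ and a Lipschitz constant $L$ of $F$, in the norms of Section 2, are known. Observing only $F$ at the posted prices, one can avoid every overload and lose at most*

$$Cc\,\big(\ell+Lc\,\ell^2\log(2J)\big)$$

*in total utility over the first $J$ rounds, relative to the optimal allocation.*

*Proof* Normalize, take $p=0$, and post the prices $y^k$. The set $S_k$ is the whole orthant, so $y^{k+1}=\max\{0,x^k+\delta_{k+1}u^k\}$.

If $x_i^k=0$, then $u_i^k\le0$ and $y_i^{k+1}=0$. Otherwise $z_i^k=0$, and (7) and (8) give $F_i(y^{k+1})\le22\tau_k$. Since $\|y^{k+1}\|\le3$, we obtain $\phi(y^{k+1})\le66\tau_k$.

While $\delta_k=\frac16$, the $\tau_k$ decrease geometrically and sum to $O(\ell)$. Afterwards,

$$\frac1{\tau_{k+1}}=\frac1{\tau_k}+\frac{\alpha^2}{240000\,L}.$$

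The remaining terms sum to $O(1+L\ell^2\log(2J))$. Undoing the normalization gives the result. $\square$

Turan and Alizadeh (2022) obtained a loss of order $\sqrt J$ for safe pricing of network links. Turan et al. (2023) obtained logarithmic loss with individual prices for the users and additional smoothness.

### 7.3 Variational inequalities on the simplex

Theorem 1 also applies when no feasibility restriction on the values of the operator is intended.

**Corollary 2** *Let $G$ be of class $C^p$ and monotone on $X=\{x\ge0\mid\|x\|_1\le1\}$. Suppose that its Taylor polynomials of degree $p$ have $\ell_\infty$ error at most $L\|x-y\|_1^{p+1}$ on $X$, with $L$ known. Let $M=\max\{\varepsilon,\|G(0)\|_\infty\}$. For fixed $p$, a point $x\in X$ with*

$$\max_{x'\in X}\langle G(x),x-x'\rangle\le\varepsilon$$

*can be found with $O\big(\ell^{\,1+1/(p+1)}(L/\varepsilon)^{1/(p+1)}+\ell\log(2M/\varepsilon)\big)$ evaluations of $G$ and its first $p$ derivatives, all in $X$.*

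*Proof* Extend $G$ continuously to the orthant, and set

$$F(x,\mu)=\big(G(x)+\mu E,\ 1-\langle E,x\rangle\big).$$

This function is monotone on its feasible set. Start at $(0,2M)$. Then $c=2M$, and the first $n$ weights of the norm are at least $M$.

The Taylor polynomial of $G$, together with the exact affine terms, is an $(L/M^{p+2},\,p+1)$-model. Indeed, positivity of its last component places $x$ in $X$, where the Taylor bound holds.

Apply Theorem 1. At a feasible point $G(x)\ge-\mu E$, so for every $x'\in X$,

$$\langle G(x),x-x'\rangle\le\langle G(x),x\rangle+\mu=\phi(x,\mu). \qquad\square$$

## 8 Conclusions

For smooth monotone complementarity problems with a known smoothness constant and a starting point in $\Omega^+$, the worst-case number of feasible evaluations is of order $Q^{1/(p+1)}$ in the range (14), up to logarithmic factors in $n$. It is attained with one evaluation per iteration and without any nondegeneracy assumption.

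This gives a worst-case counterpart to both observations of Herskovits and Mazorche. A feasible method can indeed be almost insensitive to the dimension. Feasibility, however, is not free: it forces a power of $1/\varepsilon$ in one variable, and for $p\ge1$ it does so in two variables even when failed trials are allowed.

The constants of the algorithm were chosen to simplify the proofs, and it has not been tested numerically. The exact dependence on $\log n$ remains open, as does the complexity for $p=0$ when failed trials are allowed.
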